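# How Many Collectives Must Be Observed Together to Predict Algorithmic Collective Action?

Claude

*Autonomous unpublished manuscript*

## Abstract

The first guarantees for Algorithmic Collective Action (ACA) with multiple collectives rest on pairwise signal overlaps, and the first experiments involve two collectives. We ask how many of $M$ collectives must be observed together to predict what happens when all of them act. For signal planting in classification, we determine this number up to constant factors, for every pattern of target alignment and every classifier suboptimality $\varepsilon$. If $n_y$ collectives target label $y$ and the classifier is optimal, the answer for egalitarian success is $\Theta\big((\sum_y n_y^2)^{1/2}\big)$. With two labels it is exactly $M$. If every targeted label has $n$ collectives and $\varepsilon$ is arbitrary, it is $\Theta\big(\sqrt{M+n\min\{M,1/\varepsilon\}}\big)$. Below these thresholds, almost complete success and almost complete failure can produce identical observations. In contrast, when the signals are absent from the baseline data, mass-weighted success can be predicted from $O(\sqrt M)$ collectives at a time, whatever the alignment.

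## 1 Introduction

Learning systems depend on data supplied by their users, and users who coordinate can exploit this dependence. ACA studies how far such coordination can move a model [1].

A platform may face many campaigns at once. Battiloro et al. [2] model $M$ collectives, each planting its own signal with a possibly shared target label. They bound the success of each collective through masses, target alignment, the baseline on each signal, and the overlaps between pairs of signals. Karan et al. [3] measure how the success of a collective changes when a second one joins.

Both approaches examine a movement two collectives at a time. This work asks when such an examination can be enough. If pairs do not determine the outcome, do triples? Does agreement on targets make a movement easier to predict? We find that agreement makes the worst case harder. Allies add their masses at each feature, and a sum can be hidden from every proper subset of its terms.

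**Related Works.** The single-collective model is due to Hardt et al. [1]. Besides [2], bounds for several groups appear in [4] and in the statistical framework of [5]. The main bound of [5] uses a feature-by-feature aggregate over all other collectives, which is then relaxed in several ways. These works give sufficient conditions for success. They do not determine how much joint information is necessary.

The closest mathematical results lie outside ACA. Linial and Nisan [6] showed that intersections of about $\sqrt M$ sets are necessary and sufficient to approximate the size of a union of $M$ sets. Chierichetti et al. [7] showed that slates of size $\Theta(\sqrt M)$ are necessary and sufficient to predict a random utility model on $M$ items. Our case of distinct targets and an optimal classifier is an analogue of these results, and we claim no novelty for the scale $\sqrt M$ there. Neither setting has allies or a suboptimal classifier.

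We use the duality between polynomial approximation and indistinguishability [8], known approximate-degree bounds [9, 10, 11], and the construction of polynomials from quantum query algorithms [12, 13, 14]. Quantum algorithms serve only as a proof device. Our main upper bound is in the spirit of variable-time search [15], and the two-label lower bound uses the folklore idea of additive secret sharing over the integers.

**Contribution.** We define the prediction order of an action and characterize it for egalitarian success, uniformly in alignment and suboptimality and with no logarithmic gap. The lower bounds hold against all joint statistics of a given order. The upper bounds are attained by success rates of small pilot actions when the classifier is optimal or the signals are absent from the baseline. Finally, we show that the two global success measures of [2] can have quadratically different prediction orders.

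## 2 Observing Multiple Collectives a Few at a Time

We work in the feature-label regime of [2].

**Targets and Blocs.** Fix a finite label set $Y$ with $|Y|\ge2$, and $M\ge2$ collectives with targets $y_c^*\in Y$. The bloc of a label $y$ is $B_y=\{c:y_c^*=y\}$, and its size is $n_y$. We name the targeted labels $1,\dots,K$, so that $n_1\ge\dots\ge n_K\ge1$. Collectives in different blocs are rivals.

**Instances.** An instance $I$ consists of a finite feature space $X$, a baseline distribution $P_0$ on $X\times Y$, maps $g_c:X\to X$, and masses $\alpha_c>0$ with total $\bar\alpha<1$. Collective $c$ replaces $(x,y)$ by $(g_c(x),y_c^*)$. Its signal distribution is $\lambda_c=(g_c)_\#P_0^X$, with support $X_c^*$. The instance is *fresh* if $P_0^X(X_c^*)=0$ for all $c$. This is the case $\xi_c=0$ of [2].

**Mixture Distribution.** Put $b_y(x)=(1-\bar\alpha)P_0(x,y)$ and $v_c(x)=\alpha_c\lambda_c(x)$. The firm trains on
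$$
P(x,y)=T_y(x):=b_y(x)+\sum_{j\in B_y}v_j(x).
$$
We call $T_y$ the score of $y$, and write $T=\sum_yT_y$.

**Per-collective and Global Success.** Let $0\le\varepsilon<1/2$. A classifier $m$ is $\varepsilon$-suboptimal if, whenever $T(x)>0$, the label $m(x)$ is the argmax of a distribution within total variation $\varepsilon$ of $P(\cdot\mid x)$. Ties are broken by a fixed order on $Y$. The success measures are
$$
S_c=\lambda_c\{x:m(x)=y_c^*\},\qquad S_{\min}=\min_cS_c,\qquad S_{\mathrm w}=\frac1{\bar\alpha}\sum_c\alpha_cS_c .
$$
Let $\underline S_c^{\,\varepsilon}$ and $\overline S_c^{\,\varepsilon}$ be the smallest and largest values of $S_c$ over $\varepsilon$-suboptimal classifiers. Their global versions are obtained by taking the minimum or the weighted average over $c$. At $\varepsilon=0$ the two values coincide.

**Views.** The *$k$-view* of an instance consists of the masses and, for every $U\subseteq[M]$ with $|U|\le k$, the multiset
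$$
\big\{\!\!\big\{\,\big(P_0(x,\cdot),(\lambda_j(x))_{j\in U}\big):x\in X\,\big\}\!\!\big\}.
$$
It records exactly how any $k$ signals overlap with one another and with the baseline. It forgets the names of the features, so records for different sets $U$ cannot be joined by name. The parameters $\alpha_c,\beta_c,\xi_c,\Delta_c,\xi$ in Theorem 1 of [2] are all determined by the targets and the 2-view.

**Pilots.** In a *pilot* of size $|U|$, only the collectives in $U$ act, with chosen masses $a_j>0$ of total less than 1. The optimal classifier is trained, and the success of each participant is recorded. A *hold-out pilot* uses $a_j=\alpha_j/(1-\bar\alpha+\sum_{i\in U}\alpha_i)$, which amounts to deleting the data of the other collectives. The $k$-view determines the outcome of every pilot of size at most $k$.

**Prediction Order.** Fix $\delta\in(0,1/2)$. The *prediction order* of a success measure $S$ is the least $k\ge1$ such that some function of the $k$-view lies in
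$$
[\,\underline S^{\,\varepsilon}-\delta,\ \overline S^{\,\varepsilon}+\delta\,]
$$
for every instance. It is at most $M$.

## 3 Predicting ACA with Multiple Collectives in Classification

With the convention $1/0=\infty$, define
$$
\kappa_\varepsilon=\Big(M+\max_{1\le h\le K}G(h)\Big)^{1/2},\qquad
G(h)=\sum_{y=1}^h n_y\min\Big\{n_y,\frac1{\varepsilon h}\Big\}.
$$
All constants below depend only on their subscripts. In particular, they do not depend on $M$, $Y$, the bloc sizes, or $\varepsilon$.

**Theorem 1.** *For every $\delta>0$ there is $C_\delta$ such that the following holds for $k\ge\min\{M,C_\delta\kappa_\varepsilon\}$. If $I$ and $I'$ have the same $k$-view, then for every collective $c$,*
$$
\underline S_c^{\,\varepsilon}(I)\le \underline S_c^{\,\varepsilon/2}(I')+\delta .
$$

**Proof.** See Appendix A.

Let $\widehat S_c$ be the infimum of $\underline S_c^{\,\varepsilon/2}$ over all instances with the observed view. Theorem 1 gives
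$$
\underline S_c^{\,\varepsilon}-\delta\le\widehat S_c\le\underline S_c^{\,\varepsilon/2}. \tag{1}
$$
Thus $\widehat S_c$ is a success guarantee that is tight on every instance, up to $\delta$ and a factor two in the suboptimality. At a sufficiently small constant multiple of the same order, prediction fails completely.

**Theorem 2.** *For every $\eta\in(0,1/2)$ there is $c_\eta>0$ such that, whenever $1\le k<c_\eta\kappa_\varepsilon$, there are instances $I,I'$ with the same $k$-view and*
$$
\underline S_{\min}^{\,\varepsilon}(I)\ge1-\eta,\qquad \overline S_{\min}^{\,\varepsilon}(I')\le\eta. \tag{2}
$$
*If $K\ge2$, both can be chosen fresh.*

**Proof.** See Appendix A.

For the optimal classifier, the two largest blocs give an obstruction with no unspecified constant. Set $n_2=0$ if $K=1$.

**Theorem 3.** *Let $\varepsilon=0$ and $k=n_1+n_2-1$. For every $\eta\in(0,1/2)$ there are instances with the same $k$-view that satisfy (2). If $K\ge2$, they can be chosen fresh. If $K=1$, every collective can be made to have success at most $\eta$ in $I'$.*

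**Proof.** See Appendix A.

Taking the minimum over $c$ in (1), and taking $\eta<1/2-\delta$ in Theorems 2 and 3, answers our question.

**Corollary 1.** *For every $\delta\in(0,1/2)$, the prediction order of $S_{\min}$ is $\Theta_\delta(\kappa_\varepsilon)$. If $\varepsilon=0$ and at most two labels are targeted, it is exactly $M$.*

**Discussion.** Three effects determine $\kappa_\varepsilon$.

**(Number)** The order is always $\Omega(\sqrt M)$. Hence, for large $M$, every valid guarantee based on pairwise statistics is at most $\eta$ on some instance whose true success is at least $1-\eta$. With two labels and $\varepsilon=0$, this already happens for $M=3$.

**(Alignment)** We have $\kappa_0^2=M+\sum_yn_y^2$, so every pair of allies adds to the squared order. Distinct targets give order $\sqrt M$. A bounded number of targets gives order $M$.

**(Suboptimality)** If $h$ labels have comparable scores at a feature, those scores matter only to relative precision about $\varepsilon h$. The term $G(h)$ is the cost of resolving such a contest. For blocs of equal size $n$,
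$$
\kappa_\varepsilon=\sqrt{M+n\min\{M,1/\varepsilon\}} .
$$
In general $\kappa_\varepsilon^2\le M+n_1/\varepsilon$. Alignment therefore costs only a constant factor when no bloc contains more than an $\varepsilon$ fraction of the collectives.

**On Pilots.** A view contains much more than an experimenter would usually measure. In two cases, success rates alone attain the optimal order.

**Theorem 4.** *(a) Let $\varepsilon=0$. For each $c$ there is a linear combination of its success rates in hold-out pilots of size at most $C_\delta\kappa_0$ that is within $\delta$ of $S_c$ on every instance. The coefficients depend only on $c$, $\delta$ and the blocs.*

*(b) For fresh instances and any $\varepsilon$, Theorem 1 remains true if $I$ and $I'$ are only assumed to have the same masses and the same outcomes in all pilots of size at most $k$.*

**Proof.** See Appendix A.

**On the Two Global Measures.** When two blocs nearly tie on a fresh signal, the identity of the winner matters greatly to each of them. It has little effect on the total mass that succeeds.

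**Theorem 5.** *Among fresh instances, the prediction order of $S_{\mathrm w}$ is $O_\delta(\sqrt M)$ for all bloc sizes and all $\varepsilon$. It is $\Theta_\delta(\sqrt M)$ if $K\ge2$, $\varepsilon=0$ and $\delta\le1/20$.*

**Proof.** See Appendix A.

For two targeted labels, fresh signals and an optimal classifier, egalitarian success thus has order $M$, while mass-weighted success has order $\Theta(\sqrt M)$. The case $K=1$ of Theorem 3 shows that freshness cannot be dropped from Theorem 5.

## 4 A Use Case in Climate Adaptation

We revisit the example of [2], in which neighborhood associations steer a classifier that recommends climate interventions. Suppose that 100 associations split evenly among four interventions. The city wants to know whether any association will be left behind, and it runs trials with some of them at a time.

By Theorem 3, trials with up to 49 associations can fail to settle the question for an optimal classifier. This remains so if the city tries every such subset at every participation level and measures without error. The results can be compatible both with everyone succeeding 99% of the time and with one association succeeding at most 1% of the time.

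Our results give a growing city two ways to use smaller trials when signals are fresh. It can accept a classifier tolerance $\varepsilon\ge1/M$, which lowers the required size from order $M$ to order $\sqrt{M/\varepsilon}$. It can also settle for mass-weighted success, for which order $\sqrt M$ suffices. Outside the setting of views, a trusted party could instead join all associations' records feature by feature, as with the aggregator proposed in [5].

## 5 Future Directions

On the theoretical side, we have determined the size of the required observations, but not their number or their sampling precision. Our predictors may use exponentially many subsets. The optimal dependence on $\delta$ is also open. So is the question of whether pilots attain Theorem 1 when $\varepsilon>0$ and the signals meet the baseline. Feature-only strategies and signal unplanting are natural further cases.

On the applied side, our lower bounds are worst-case over masses and signals, and Theorem 3 uses very small margins. It would be useful to learn which structural properties of real campaigns lower the prediction order.

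## 6 Conclusion

We determined how many collectives must be observed together to predict the egalitarian success of signal planting. The answer ranges from order $\sqrt M$ to $M$. It increases with target alignment and decreases with classifier suboptimality. For fresh signals, mass-weighted success can always be predicted at the lower end of this range.

## A Proofs

Let $\Sigma$ be a finite alphabet. A real function on $\Sigma^n$ has *degree* at most $k$ if it is a sum of functions that each depend on at most $k$ coordinates. For $\Sigma=\{0,1\}$ this is polynomial degree. For Boolean $f$, let $\widetilde{\deg}(f)$ be the least degree of a function within $1/3$ of $f$ everywhere. Composing with a fixed univariate polynomial converts any constant error below $1/2$ into any other positive constant error, at a constant-factor cost in degree.

We use the following published facts. Their constants are absolute.

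**(F1)** Every output probability of a quantum algorithm making $q$ queries has degree at most $2q$ [12]. This holds over any finite alphabet, since a query multiplies amplitudes by functions of one coordinate.

**(F2)** For $t\ge1$, the sum of $n$ nonnegative numbers can be estimated within relative error $1/t$, with probability at least $2/3$, using $O(\sqrt{n\min\{n,t\}})$ quantum queries [14, Theorems 1.2 and 4.3]. For $t\ge n$ one reads all entries. A finite real alphabet is handled by rescaling and sufficiently fine rounding. Grover search finds a positive entry, if one exists, with probability at least $2/3$ using $O(\sqrt n)$ queries [14, Lemma 2.6].

**(F3)** For disjoint $\mathcal A,\mathcal B\subseteq\Sigma^n$, let $\Gamma$ be the least number for which there are vectors $u_{v,j}$ ($v\in\mathcal A$) and $w_{v',j}$ ($v'\in\mathcal B$) satisfying, for all $v$ and $v'$,
$$
\sum_{j:v_j\ne v'_j}\langle u_{v,j},w_{v',j}\rangle=1,\qquad
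\sum_j\|u_{v,j}\|^2\le1,\qquad \sum_j\|w_{v',j}\|^2\le\Gamma .
$$
The bounded-error quantum query complexity of distinguishing $\mathcal A$ from $\mathcal B$ is $\Theta(\sqrt\Gamma)$ [13, Theorem 1.1 and Section 3].

**(F4)** For nonconstant Boolean functions on disjoint variables, $\widetilde{\deg}(f_1\vee\dots\vee f_h)^2=\Theta\big(\sum_i\widetilde{\deg}(f_i)^2\big)$ [11, Section 4.1]. For $1\le t\le\lceil n/2\rceil$, the function $1\{|z|\ge t\}$ on $n$ bits has approximate degree $\Theta(\sqrt{nt})$ [10].

**(F5)** The average of a degree-$k$ polynomial over Boolean strings of weight $w$ is a polynomial of degree at most $k$ in $w$. If a univariate polynomial has absolute value at most 2 at $n+1$ consecutive integers, and changes by at least $1/10$ between two adjacent ones, its degree is $\Omega(\sqrt n)$ (see [9]).

Define the margin of collective $c$ at a point with $T>0$ by
$$
D_c=\frac{T_{y_c^*}-\max_{y\ne y_c^*}T_y}{T}.
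$$
It is a function of $(b,v)$ and is invariant under rescaling.

**Lemma 1.** *We have $\lambda_c\{D_c>2\varepsilon\}\le\underline S_c^{\,\varepsilon}\le\lambda_c\{D_c\ge2\varepsilon\}$ and $\overline S_c^{\,\varepsilon}\le\lambda_c\{D_c\ge-2\varepsilon\}$.*

*Proof.* A perturbation of total variation $\varepsilon$ changes each probability by at most $\varepsilon$. Hence $y_c^*$ is forced when $D_c>2\varepsilon$ and excluded when $D_c<-2\varepsilon$.

If $D_c<0$, the optimal label differs from $y_c^*$. If $0\le D_c<2\varepsilon$, move mass $s$ from $y_c^*$ to its strongest competitor, where $D_c/2<s\le\min\{\varepsilon,P(y_c^*\mid x)\}$. The argmax then differs from $y_c^*$. These choices can be made separately at each $x$. ∎

**Lemma 2** (duality, as in [8]). *Let $f_-,f_+$ be rational-valued functions on $\Sigma^n$. If no $p$ of degree at most $k$ satisfies $f_-\le p\le f_+$, then there are rational probability distributions $\mu,\mu'$ with the same marginals on every set of at most $k$ coordinates, and with $\mathbb E_\mu f_->\mathbb E_{\mu'}f_+$.*

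*Proof.* Farkas' lemma gives nonnegative rational multipliers $\mu,\mu'$ such that $\mu-\mu'$ annihilates all functions of degree at most $k$, and $\sum\mu f_->\sum\mu'f_+$. Constants are annihilated, so the two totals agree. They are nonzero by the strict inequality. Normalize. ∎

**Lemma 3** (realization). *Take two finite lists of nonnegative rational vectors $(b(x),v(x))$, and let $k\ge1$. Suppose their multisets of $(b,v_U)$ agree for all $|U|\le k$, and that $V_j=\sum_xv_j(x)>0$ for all $j$. Then there are two instances with the same $k$-view whose signals are supported on the listed points, and whose vectors $(b,v)$ there are the listed ones times a common constant. If $b\equiv0$, they are fresh.*

*Proof.* For small rational $s>0$, set $\alpha_j=sV_j$ and $\lambda_j=v_j/V_j$. On listed points, set $P_0(x,y)=s\,b_y(x)/(1-\bar\alpha)$. The masses, and the total baseline mass $\rho$ of the listed points, are the same for both lists. Take $s$ so small that $\bar\alpha<1$ and $\rho<\max_x\lambda_j(x)$ for every $j$ in both lists.

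Let $N$ be a common denominator of $\rho$ and all $\lambda_j(x)$ in both lists. Add $N(1-\rho)$ new points, each of baseline mass $1/N$ on one fixed label. Let $g_j$ send all listed points to a maximizer $x_j$ of $\lambda_j$. Let it send $N\lambda_j(x)-N\rho\,1\{x=x_j\}$ of the new points to each listed $x$. Then $(g_j)_\#P_0^X=\lambda_j$. The new points contribute equally to both views. ∎

A *private point* of collective $j$ is a listed point at which $v_j$ is the only nonzero entry of $(b,v)$. The margin of $j$ there is 1.

**Lemma 4** (margin test). *Fix $\varepsilon>0$, a collective $c$, a vector $b$, and a finite $\Sigma\subset[0,\infty)$. There is a quantum algorithm making $O_\delta(\kappa_\varepsilon)$ queries to $v\in\Sigma^M$ that, with error probability at most $\delta$, accepts if $D_c\ge2\varepsilon$ and rejects if $D_c\le\varepsilon$.*

*Proof.* We first find a threshold and then search for a label that exceeds it. There are three subroutine calls, each amplified to error $\delta/3$.

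*First step.* Write $T_*=T_{y_c^*}$. By (F2), obtain estimates with $|\widehat T-T|\le T/10$ and $|\widehat T_*-T_*|\le\varepsilon T/10$. This costs $O_\delta(\sqrt M+\sqrt{G(1)})$ queries. Put
$$
\theta=\widehat T_*-\tfrac32\varepsilon\widehat T,\qquad \gamma=\varepsilon\widehat T/5 .
$$
When the estimates are correct, $|\theta-(T_*-\frac32\varepsilon T)|\le\varepsilon T/4$ and $\gamma\le\varepsilon T/4$. Therefore:

- if $D_c\ge2\varepsilon$, every $y\ne y_c^*$ has $T_y\le\theta-\gamma$;
- if $D_c\le\varepsilon$, some $y\ne y_c^*$ has $T_y\ge\theta+\gamma$.

Reject unless $0<\gamma\le\theta\le2\widehat T$ and every untargeted label has $b_y\le\theta-\gamma$. These checks pass in the first case. From now on, let $y$ range over $[K]\setminus\{y_c^*\}$. It remains to reject on $\mathcal A$ and accept on $\mathcal B$, where
$$
\mathcal A=\{v:\ T_y\ge\theta+\gamma\text{ for some }y\},\qquad
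\mathcal B=\{v:\ T\le2\widehat T,\ T_y\le\theta-\gamma\text{ for all }y\}.
$$

*Second step.* Let $h=\min\{K,\lfloor4\widehat T/\theta\rfloor\}\ge1$ and $t=3\theta/\gamma$. Then $t\le60/(\varepsilon h)$. For each $y$, consider two tests.

- Test $(y,0)$ distinguishes $T_y\ge\theta+\gamma$ from $T_y\le\theta/2$. Constant relative error suffices.
- Test $(y,1)$ distinguishes $T_y\ge\theta+\gamma$ from $T_y\le\theta-\gamma$. Relative error $1/t$ suffices.

By (F2) and (F3), these tests have vector systems $(u^{y,i},w^{y,i})$ with $\Gamma=O(n_y)$ for $i=0$ and $\Gamma=O(n_y\min\{n_y,t\})$ for $i=1$. In both, the $u$-vectors belong to the side $T_y\ge\theta+\gamma$. Place all the systems in mutually orthogonal spaces.

For $v\in\mathcal A$, choose one $y$ with $T_y(v)\ge\theta+\gamma$ and set $u_{v,j}=u^{y,0}_{v,j}+u^{y,1}_{v,j}$. For $v'\in\mathcal B$, call $y$ *heavy* if $T_y(v')>\theta/2$, and set
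$$
w_{v',j}=\sum_{y\text{ not heavy}}w^{y,0}_{v',j}+\sum_{y\text{ heavy}}w^{y,1}_{v',j}.
$$
Each pair $v,v'$ shares exactly one system, so the equality in (F3) holds. Also $\sum_j\|u_{v,j}\|^2\le2$.

Since $T(v')\le2\widehat T$, at most $h$ labels are heavy. The bloc sizes are sorted, so
$$
\sum_j\|w_{v',j}\|^2=O\Big(M+\sum_{i=1}^h n_i\min\{n_i,t\}\Big)=O(\kappa_\varepsilon^2).
$$
After rescaling the vectors, (F3) distinguishes $\mathcal A$ from $\mathcal B$ with $O(\kappa_\varepsilon)$ queries. This query bound holds whenever the checks pass, even if the estimates were wrong. ∎

### Proof of Theorem 1

For $\varepsilon=0$, apply Theorem 4(a), proved independently below, with error $\delta/2$.

Let $\varepsilon>0$, and let $\Sigma$ contain all values $v_j(x)$ in both instances. For each $b$, let $p_b(v)$ be the acceptance probability in Lemma 4 with error $\delta/2$. By (F1), $v_c\,p_b(v)$ has degree at most $\min\{M,C_\delta\kappa_\varepsilon\}$ in $v$. Hence
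$$
E=\frac1{\alpha_c}\sum_xv_c(x)\,p_{b(x)}(v(x))
$$
takes the same value in $I$ and $I'$. Since $0\le p_b\le1$, Lemmas 1 and 4 give
$$
\underline S_c^{\,\varepsilon}(I)\le\lambda_c\{D_c\ge2\varepsilon\}\le E+\frac\delta2,
\qquad
E\le\lambda'_c\{D'_c>\varepsilon\}+\frac\delta2\le\underline S_c^{\,\varepsilon/2}(I')+\frac\delta2 .
$$
Combining the two chains proves the theorem. ∎

### Proof of Theorem 2

A *gadget* consists of a set $R\subset[M]$, a collective $c\notin R$, and nonnegative rational vectors $(b,v(z))$ for $z\in\{0,1\}^R$. For $j\in R$, the entry $v_j$ depends only on $z_j$. All other entries are constant, with $v_c>0$, and unspecified entries are zero.

Put $W^+=\{z:D_c>2\varepsilon\}$ and $W^-=\{z:D_c<-2\varepsilon\}$. A polynomial *separates* the gadget if it takes values in $[0,1]$ on the cube, is at least $2/3$ on $W^+$, and is at most $1/3$ on $W^-$.

*First step: a gadget requiring degree $\Omega(\kappa_\varepsilon)$.* Suppose $K\ge2$. Take $c\in B_K$ and $b=0$. Choose $h\le K-1$ maximizing $G(h)$. Since $G(K)\le2G(K-1)$, we have $\kappa_\varepsilon^2\le M+2G(h)$.

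Suppose first that $G(h)\le9M$. Take $R=[M]\setminus B_K$, so $|R|\ge M/2$. Set $v_c=1$ and $v_j=\Lambda z_j$, where the integer $\Lambda$ satisfies $(\Lambda-1)/(\Lambda+1)>2\varepsilon$. The zero string lies in $W^+$, and every string of weight one lies in $W^-$. By (F5), separation requires degree $\Omega(\sqrt M)=\Omega(\kappa_\varepsilon)$.

Suppose next that $G(h)>9M$. Since $G(h)\le M/(\varepsilon h)$, we have $1/(\varepsilon h)>9$. Put $t=\lfloor1/(9\varepsilon h)\rfloor$, or $t=M$ if $\varepsilon=0$. Put $t_y=\min\{t,\lceil n_y/2\rceil\}$, so that
$$
t_y\ge\tfrac1{18}\min\{n_y,1/(\varepsilon h)\}.
$$
Take $R=B_1\cup\dots\cup B_h$ and
$$
v_c=t-\tfrac12,\qquad v_j=z_j+\frac{t-t_y}{n_y}\quad(j\in B_y,\ y\le h).
$$
Then $T_y=|z_{B_y}|+t-t_y$ for $y\le h$. There are two cases.

- If $|z_{B_y}|<t_y$ for all $y\le h$, every competing score is at most $t-1$, and $T\le2ht$. Hence $D_c\ge1/(4ht)$.
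- Otherwise the largest competing score is some $s\ge t$. Then $T\le2hs$ and $s-t+\frac12\ge s/(2t)$. Hence $D_c\le-1/(4ht)$.

Since $1/(4ht)>2\varepsilon$, a separating polynomial approximates the negation of $\bigvee_{y\le h}1\{|z_{B_y}|\ge t_y\}$. By (F4), its squared degree is $\Omega(\sum_{y\le h}n_yt_y)=\Omega(G(h))=\Omega(\kappa_\varepsilon^2)$.

If $K=1$, start from the gadget for bloc sizes $(M-1,1)$, whose value of $\kappa_\varepsilon$ is at least half of ours. Move the constant $v_c$ into the baseline of a second label. Let $c$ target the common label with a very small positive weight. The new margins are arbitrarily close to the negatives of the old ones. Thus, if $p$ separates the new gadget, $1-p$ separates the old one.

*Second step: two instances.* We may take $\eta$ rational. Let $\tau=(1-\eta)/2$, and suppose that
$$
1_{W^+}-\tau\le p\le1-1_{W^-}+\tau. \tag{3}
$$
By Weierstrass approximation, there is a univariate polynomial, depending only on $\eta$, that maps $[-\tau,1+\tau]$ into $[0,1]$, maps $[-\tau,\tau]$ into $[0,1/3]$, and maps $[1-\tau,1+\tau]$ into $[2/3,1]$. Its composition with $p$ separates the gadget. So (3) has no solution of degree $k<c_\eta\kappa_\varepsilon$.

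Lemma 2 now gives $\mu,\mu'$ with equal $k$-wise marginals and $\mu(W^+)-(1-\mu'(W^-))>1-\eta$. In particular,
$$
\mu(W^+)>1-\eta,\qquad \mu'(W^-)>1-\eta. \tag{4}
$$
Let $N$ be a common denominator of $\mu$ and $\mu'$. Form two lists containing, respectively, $N\mu(z)$ and $N\mu'(z)$ copies of $(b,v(z))$. For each $j\ne c$, append the same private point to both lists, heavy enough to carry at least a $1-\eta$ fraction of $V_j$. Apply Lemma 3.

Every $j\ne c$ has guaranteed success at least $1-\eta$. Since $v_c$ is constant on the gadget, the signal of $c$ gives $z$ the law $\mu$ in $I$ and $\mu'$ in $I'$. Lemma 1 and (4) yield (2). ∎

### Proof of Theorem 3

Take $\eta$ rational. Let $R=B_1\cup B_2$, with $B_2=\emptyset$ if $K=1$, and let $r=|R|\ge2$. Fix $c\in B_2$, or any $c$ if $K=1$. Choose an integer $Q>2^{r+1}/\eta$ and put $\Sigma=\{-rQ,\dots,rQ\}$. Let $W^+=\{z\in\Sigma^R:\sum_jz_j\le0\}$, and let $W^-$ be its complement.

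*First step: (3) has no solution of degree $r-1$.* For $s\in\{0,1\}$, define a distribution $\nu_s$ as follows. Draw the coordinates $z_j$, $j\ne c$, independently and uniformly from $\{1,\dots,Q\}$, and set $z_c=s-\sum_{j\ne c}z_j$.

On every proper subset of $R$, the marginals of $\nu_0$ and $\nu_1$ are within total variation $1/Q$. If $c$ is omitted, they are equal. If some $j\ne c$ is omitted, increasing $z_j$ by one couples them except when $z_j=Q$.

Suppose $p$ has degree at most $r-1$ and satisfies (3). Its mixed difference in all $r$ coordinates vanishes, so
$$
p(z)=\sum_{U\subsetneq R}(-1)^{r-|U|+1}\,p(z_U,0_{R\setminus U}).
$$
The values of $p$ lie in an interval of length at most 2. Comparing the two expectations term by term gives
$$
|\mathbb E_{\nu_0}p-\mathbb E_{\nu_1}p|\le2^{r+1}/Q<\eta .
$$
However, $\nu_0$ is supported on $W^+$ and $\nu_1$ on $W^-$. By (3), the difference is at least $1-2\tau=\eta$, a contradiction. Lemma 2 therefore gives $\mu,\mu'$ with exactly equal $(r-1)$-wise marginals that satisfy (4).

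*Second step.* Let $\Lambda$ be a large integer. If $K\ge2$, set $b=0$ and
$$
v_j=\frac{\Lambda}{n_1}+z_j\quad(j\in B_1),\qquad v_j=\frac{\Lambda+1/2}{n_2}-z_j\quad(j\in B_2).
$$
If $K=1$, set $v_j=(\Lambda+1/2)/M-z_j$, and put baseline $\Lambda$ on one other label. In both cases, $y_c^*$ wins exactly on $W^+$.

Form the lists as in Theorem 2, omitting the private points if $K=1$, and apply Lemma 3. The distributions $\mu,\mu'$ do not depend on $\Lambda$, and $\max_zv_c/\min_zv_c\to1$ as $\Lambda\to\infty$. The success of $c$ therefore tends to $\mu(W^+)>1-\eta$ in $I$ and to $\mu'(W^+)<\eta$ in $I'$.

If $K=1$, the same limits hold for every collective. If $K\ge2$, the private points give every other collective success at least $1-\eta$. ∎

### Proof of Theorem 4

*(a)* Let $Y_c=[K]\setminus\{y_c^*\}$. If $Y_c$ is empty, use the full action, which has size $M\le\kappa_0$.

Otherwise, consider the AND of parities on disjoint blocks of $n_y$ bits, one block for each $y\in Y_c$. By (F4), it has a polynomial approximation with error $\delta$ and degree $d=O_\delta(\kappa_0)$. Average this polynomial over all strings with prescribed parities $w=(w_y)_{y\in Y_c}$.

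A Fourier character averages to zero unless its support is a union of whole blocks. In that case it becomes $\prod_{y\in J}(1-2w_y)$ for some $J$ with $\sum_{y\in J}n_y\le d$. Expanding these products gives coefficients $q_J$, supported on such sets $J$, with
$$
\Big|\prod_{y\in Y_c}w_y-\sum_Jq_J\prod_{y\in J}w_y\Big|\le\delta\qquad\text{for all }w\in\{0,1\}^{Y_c}. \tag{5}
$$

In an instance, let $w_y(x)$ indicate that $T_{y_c^*}(x)$ beats $T_y(x)$. Let $e(x)$ indicate that $T_{y_c^*}(x)$ beats $b_y(x)$ for every $y\ne y_c^*$. All comparisons use the fixed tie-breaking order. Then
$$
S_c=\mathbb E_{\lambda_c}\Big[e\prod_{y\in Y_c}w_y\Big].
$$
The hold-out pilot formed by the bloc of $c$ and the blocs in $J$ gives $c$ success $\mathbb E_{\lambda_c}[e\prod_{y\in J}w_y]$. Its size is at most $n_1+d=O_\delta(\kappa_0)$. Multiply (5) by $e$ and take expectations.

*(b)* Part (a) covers $\varepsilon=0$. If $K=1$, freshness makes every success equal to 1. So let $\varepsilon>0$ and $K\ge2$. On $X_c^*$ we have $b=0$, and the margin is a function of $r(x)=v(x)/v_c(x)$.

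*First step.* Fix $U\ni c$ with $|U|\le k$. Call $r_U$ *contested* if $r_j>0$ for some rival $j\in U$ of $c$. We show that every contested value has the same probability under the signal of $c$ in both instances.

For $a\in(0,\infty)^U$, put
$$
L_y(r)=\sum_{j\in B_y\cap U}a_jr_j,\qquad \varphi_a(r)=\big(L_y(r)/L_{y_c^*}(r)\big)_{y\in Y_c}.
$$
Take any $s\in(0,\infty)^{Y_c}$. Run the pilot on $U$ with masses proportional to $a_j\alpha_j$ in the bloc of $c$, and to $a_j\alpha_j/s_y$ in bloc $y$. The success of $c$ lies between $\lambda_c\{\varphi_a<s\}$ and $\lambda_c\{\varphi_a\le s\}$, with inequalities read coordinatewise. Varying $s$ determines the law of $\varphi_a$.

For generic $a$, the map $\varphi_a$ is injective on the finitely many contested values in the two instances. To see this, suppose that two such values satisfy
$$
L_y(r)L_{y_c^*}(r')=L_y(r')L_{y_c^*}(r)
$$
identically in $a$, for all $y\in Y_c$. Since $r_c=r'_c=1$, the coefficients of $a_c$ give $L_y(r)=L_y(r')$ for all $y\in Y_c$. One of these linear forms is nonzero, so also $L_{y_c^*}(r)=L_{y_c^*}(r')$. Hence $r_U=r'_U$. Finally, exactly the uncontested values map to zero. This proves the claim.

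*Second step.* On input $r$, first search for a rival $j$ with $r_j>0$, and verify the result by a query. Accept if none is found. Otherwise run Lemma 4 with $b=0$. If there is no such rival, the margin is 1. After amplification, this algorithm therefore has the guarantee of Lemma 4 with error $\delta/2$ and $O_\delta(\kappa_\varepsilon)$ queries.

Let $\pi_j$ be the probability that the search returns $j$, and let $p$ be the acceptance probability of the margin test. The rejection probability is
$$
\sum_{j\text{ rival of }c}1\{r_j>0\}\,\pi_j(r)\,(1-p(r)).
$$
By (F1), this is a sum of functions of $r_U$, with $c\in U$ and $|U|\le k$, each of which vanishes on uncontested values. By the first step, its expectation is the same in both instances. Conclude as in Theorem 1. ∎

### Proof of Theorem 5

For a fresh instance and the optimal classifier,
$$
S_{\mathrm w}=\frac{\sum_x\max_yT_y(x)}{\sum_xT(x)}, \tag{6}
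$$
where both sums run over the signal points. There $T=\sum_jv_j$, and the denominator equals $\bar\alpha$. The value (6) lies in $[\underline S_{\mathrm w}^{\,\varepsilon},\overline S_{\mathrm w}^{\,\varepsilon}]$ for every $\varepsilon$.

*Upper bound.* Put $\sigma_y=T_y/T$. Assign the labels independently and uniformly to $H=\lceil4/\delta^2\rceil$ buckets. If a bucket has total share $s$ and largest share $s_0$, then
$$
(s-s_0)^2\le s(s-s_0)\le\sum_{y\ne y'\text{ in the bucket}}\sigma_y\sigma_{y'} .
$$
Summed over buckets, the right side has expectation at most $1/H$. Thus the largest bucket share exceeds $\max_y\sigma_y$ by at most $H^{-1/2}\le\delta/2$ in expectation.

By (F2), all bucket sums can be estimated within relative error $\delta/10$, with total failure probability $\delta/4$, using $O_\delta(\sqrt M)$ queries. Output the largest estimate divided by the sum of the estimates, or zero if they all vanish. When the estimates are correct, this is within $\delta/4$ of the largest bucket share. The expected output $p(v)$ is therefore within $\delta$ of $\max_y\sigma_y$.

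By (F1), $(\sum_jv_j)\,p(v)$ has degree at most some $k=O_\delta(\sqrt M)$. Given two fresh instances with the same $k$-view, use an alphabet containing the values of both. The quantity
$$
\frac1{\bar\alpha}\sum_x\Big(\sum_jv_j(x)\Big)p(v(x))
$$
is the same in both, and is within $\delta$ of (6) in each. So the values of (6) compatible with a given view lie in an interval of length $2\delta$. Predict its midpoint.

*Lower bound.* We may assume $M\ge4$. We use vectors $v(z)$ with Boolean $z$ and $b=0$, specified below. Write $\Phi=\max_yT_y$, and suppose that $p$ has degree at most $k$ and $|p-\Phi|\le T/20$. Let $\bar p(w)$ be its average over strings of weight $w$. By (F5),
$$
q(w)=\frac{\bar p(w)-\bar p(0)}{w}
$$
is a polynomial of degree less than $k$.

- If $n_1\ge M/2$, take $v_j=z_j$ on $B_1$, and $v_c=1$ for one $c\in B_2$. Then $\Phi=\max\{1,w\}$ and $T=1+w$. This gives $q(1)\le3/20$ and $q(2)\ge2/5$.
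- If $n_1<M/2$, take $v_j=z_j$ for all $j$. Then $T=w$ and $\bar p(0)=0$. Two random distinct collectives share a bloc with probability less than $1/2$. This gives $q(1)\ge19/20$ and $q(2)\le4/5$.

In both cases $|q|\le2$ on $\{1,\dots,\lceil M/2\rceil\}$. By (F5), $k=\Omega(\sqrt M)$.

For smaller $k\ge1$, apply Lemma 2 with $f_\pm=\Phi\pm T/20$. It gives $\mu,\mu'$ with equal $k$-wise marginals, hence $\mathbb E_\mu T=\mathbb E_{\mu'}T$, and
$$
\mathbb E_\mu\Phi-\mathbb E_{\mu'}\Phi>\tfrac1{10}\,\mathbb E_\mu T .
$$
Since $0\le\Phi\le T$, this forces $\mathbb E_\mu T>0$. Form the two lists, and append to both a private point of very small weight for each collective. Lemma 3 and (6) give fresh instances with the same $k$-view whose values of $S_{\mathrm w}$ differ by more than $1/10$. No prediction is within $1/20$ of both. ∎
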